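# HOW MANY NETWORK EVALUATIONS DOES A NON-CROSSING QUANTILE NEED?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Quantile networks such as CMQNet prevent crossing by accumulating the outputs of a positive network. The guarantee holds for every parameter value, but one quantile of accuracy $\varepsilon$ costs polynomially many network evaluations in $1/\varepsilon$. We determine how far this cost can be reduced. We consider all deterministic, possibly adaptive, output heads that use a finite-precision network as a black box and never produce crossing quantiles. The targets are quantile functions with Hölder smoothness $s\ge2$ and derivative bounded away from zero, with known constants. Suppose that an evaluation returns between $C\log(1/\varepsilon)$ and $\mathrm{polylog}(1/\varepsilon)$ bits. Then $(2+o(1))\log_s\log(1/\varepsilon)$ evaluations are necessary and sufficient at the worst quantile level, and $(1+o(1))\log_s\log(1/\varepsilon)$ on average over levels. We also find the exact error exponent for each fixed number of evaluations as the number of bits grows. If the derivative may vanish and an evaluation returns $\log^2(1/\varepsilon)$ bits, the optimal cost rises to order $\log(1/\varepsilon)/\log\log(1/\varepsilon)$. Finally, for jointly Hölder targets with $p$ covariates and derivative bounded away from zero, an explicit head gives a non-crossing ReLU model with $O(N\log N)$ parameters and error $O(N^{-s/(p+1)})$, using $O(\log\log N)$ evaluations per quantile.

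## 1 INTRODUCTION

Quantile regression (Koenker & Bassett, 1978) describes a conditional distribution through its quantile function $h^*(x,\tau)$. A neural network that takes the level $\tau$ as an input returns any requested quantile in one evaluation (Dabney et al., 2018; Tagasovska & Lopez-Paz, 2019). Its predictions, however, need not increase with $\tau$, and a crossing penalty (Shen et al., 2024) does not force them to.

CMQNet (Anonymous, 2026) excludes crossing for every parameter value. It evaluates a positive derivative network on $K$ grid cells and adds the resulting areas to a median network. For $s$-Hölder targets with derivative bounded away from zero, its Theorem 3 gives the interior approximation bound

$$N^{-(s-1)/(p+1)}+K^{-\min\{s-1,\,2\}}, \tag{1}$$

up to a constant, with $O(N\log N)$ parameters. A typical quantile uses a constant fraction of the $K$ cells. Obtaining accuracy $\varepsilon$ from Eq. (1) therefore takes at least order $\varepsilon^{-1/2}$ evaluations, where an unconstrained network takes one.

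We ask how much of this cost is forced by the guarantee. We call the rule that turns network outputs into a quantile a *head*, and we optimize over all heads that never cross, whatever the network returns. Table 1 compares the answer with existing constructions.

Table 1: Evaluations per quantile for accuracy $\varepsilon$, with $\Theta(\log(1/\varepsilon))$ bits per evaluation. Targets are $s$-Hölder, $s\ge2$, with derivative bounded away from zero.

| Head | Never crosses | Evaluations |
|---|---|---|
| Direct output, with or without a penalty | ✗ | $1$ |
| CMQNet, by Eq. (1) | ✓ | $O(\varepsilon^{-1/\min\{s-1,2\}})$ |
| Any monotone linear quadrature (Proposition 1) | ✓ | $\Omega(\varepsilon^{-1/s})$ |
| Dyadic tree (Section 2.2) | ✓ | $O(\log(1/\varepsilon))$ |
| Optimal head (this paper) | ✓ | $\Theta(\log\log(1/\varepsilon))$ |

The upper bound comes from an interaction between smoothness and positive slope. A grid of width $b$ determines the target to within $b^s$. A correction of that height can vary over distances close to $b^s$ without reversing the slope, so each refinement raises the grid width almost to the power $s$. The lower bounds show that no encoding and no adaptive strategy refines faster.

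We make three contributions.

- We determine the optimal trade-off between accuracy, evaluations and bits per evaluation for deterministic black-box heads, at the worst level and on average. With between $C\log(1/\varepsilon)$ and $1/\varepsilon$ bits, the evaluation counts are sharp up to an additive constant.
- We show that the positive lower bound on the derivative is essential. Without it, the optimal count is $\Theta(\log(1/\varepsilon)/\log w)$ for $w$-bit evaluations with $\log^2(1/\varepsilon)\le w\le1/\varepsilon$.
- We give an explicit head for scalar ReLU networks. Under CMQNet's smoothness and slope assumptions, it improves the exponent in Eq. (1) to $s/(p+1)$ with doubly logarithmic cost.

## 2 BACKGROUND

### 2.1 Non-Crossing Quantile Networks

Integrating a positive, otherwise unrestricted network goes back at least to Wehenkel & Louppe (2019), and Brando et al. (2022) apply it to quantiles. DQR* (Padilla et al., 2022) and NQ-Net (Shen et al., 2025) return all positive increments in one evaluation with many outputs. Our model counts both evaluations and bits per evaluation, so it covers the many-evaluation and the many-output designs. Networks with sign-constrained weights (Cannon, 2018) obtain monotonicity from their internal structure and fall outside the model.

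### 2.2 Local Computation of Monotone Functions

A dyadic tree chooses the median, then a quartile within the range left by the median, and so on. This gives logarithmic cost and underlies quantile pyramids (Hjort & Walker, 2009).

Local monotonicity filters (Saks & Seshadhri, 2010) repair a function using few lookups. Their lower bounds (Bhattacharyya et al., 2012; Awasthi et al., 2015) require a monotone input to be returned unchanged or nearly so. A network may encode its target in any form, so these bounds do not apply to heads.

Arbitrary encodings are allowed in small-depth proof systems. Beyersdorff et al. (2013) and Krebs et al. (2013) show that generating exactly the length-$n$ strings with a single 1 requires circuit depth $\Theta(\log\log n)$, corresponding to polylogarithmically many reads. Hoyrup (2025; 2026) studies which outputs must share inputs when monotone binary sequences are generated. These are the closest models that we know. They concern discrete sequences and do not address the effect of smoothness or positive slope.

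Our proofs borrow several ideas. Splicing two local computations is standard in the literature above. Revealing memory cells in successive rounds comes from cell-probe lower bounds such as that of Pătraşcu & Thorup (2006). The worst-level argument uses a dichotomy in the spirit of the sunflower lemma (Erdős & Rado, 1960). Counting smooth functions by their local increments is due to Kolmogorov & Tikhomirov (1959), whose entropy exponent is our exponent for one evaluation.

## 3 METHODOLOGY

### 3.1 Problem Formulation

**Targets.** Fix the covariate and rescale the interval of levels under study to $[0,1]$. Write $s=m+\gamma\ge2$, with $m$ an integer and $\gamma\in(0,1]$. Let $\|h\|_s$ be $\max_{i\le m}\|h^{(i)}\|_\infty$ plus the $\gamma$-Hölder seminorm of $h^{(m)}$. Define

$$\mathcal Q=\{h:\ \|h\|_s\le C_H,\ g_{\min}\le h'\le g_{\max}\},\qquad 0\le g_{\min}<\min\{g_{\max},C_H\}.$$

When $g_{\min}>0$, these are Assumptions 1–2 of Anonymous (2026) at a fixed covariate. Heads may depend on the constants of $\mathcal Q$.

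**Definition 1** (Non-crossing head). *An oracle is a map $f:\mathcal A\to\{0,1\}^w$ on an arbitrary set of addresses. A head $\Phi$ assigns to each $\tau$ a finite deterministic decision tree that reads values of $f$ and returns a real number $\Phi_f(\tau)$. This computation is the run of $f$ at $\tau$. Its cost $c_f(\tau)$, assumed measurable in $\tau$, is the number of addresses read. The head is non-crossing if $\Phi_f$ is non-decreasing for every $f$.*

An address is a network input, and the $w$-bit word stored there is the entire output at that input. Several networks can be combined by tagging addresses. We may assume that no run reads an address twice.

Taking infima over non-crossing heads, define

$$\mathcal E_{\max}(q,w)=\inf_\Phi\sup_{h\in\mathcal Q}\inf_f\Big\{\|\Phi_f-h\|_\infty:\ \sup_\tau c_f(\tau)\le q\Big\},$$

$$\mathcal E_{\rm avg}(q,w)=\inf_\Phi\sup_{h\in\mathcal Q}\inf_f\Big\{\|\Phi_f-h\|_{L^1}:\ \int_0^1c_f(\tau)\,d\tau\le q+\tfrac12\Big\},$$

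where $\inf\emptyset=\infty$. The second quantity concerns a uniformly sampled level. Its extra half evaluation allows a small fraction of levels to cost more. Both quantities choose the best oracle for each target, so lower bounds on them hold for every network size, sample size and training method.

### 3.2 A Multiscale Head

For $1/b$ an integer, let $Q_b$ be continuous piecewise polynomial interpolation of degree $m$ on cells of width $b$, with nodes at the multiples of $b/m$. Fix a small constant $b_1=2^{-n_1}$ and a large constant $\Lambda$. Given $b=2^{-n}\le b_1$, set

$$n_{t+1}=\min\{\lfloor3n_t/2\rfloor,n\},\qquad b_t=2^{-n_t},$$

and stop when $b_T=b$. For a real-valued function $f$ on $[0,1]$, define

$$\Psi_f(\tau)=f(\tfrac12)+\int_{1/2}^{\tau}\max\Big\{(Q_{b_1}f)'(u),\frac{g_{\min}}2\Big\}du+\sum_{t=2}^TQ_{b_t}\Big[\operatorname{clip}\big(f-Q_{b_{t-1}}f,\,-\Lambda b_{t-1}^s,\,\Lambda b_{t-1}^s\big)\Big](\tau). \tag{2}$$

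The first two terms accumulate a positive derivative on a grid of constant size. Each later term reads only the cell containing $\tau$. The exponent $3/2$ keeps the formula simple. The sharp constants need the construction in Section 5.3.

### 3.3 Theoretical Guarantees

We state the results here and prove them in Appendix A. Logarithms are to base 2 unless indicated. Constants depend only on $\mathcal Q$ and, where it appears, on $p$. Define

$$E_1=s,\qquad E_2=2s,\qquad E_{q+2}=s(E_q+1).$$

In particular, $E_{2q-1}=s+s^2+\dots+s^q$. For $s=2$ the sequence begins $2,4,6,10,14,22$.

**Theorem 1** (Optimal exponents). *Let $g_{\min}>0$. There is a constant $C$ such that the following hold for all sufficiently large $w$ and all integers $q\ge1$.*

*(a) If $CE_q\log w\le w$, then*
$$(w\log^Cw)^{-E_q}\le\mathcal E_{\max}(q,w)\le(w/\log^Cw)^{-E_q}.$$

*(b) If $CE_{2q-1}\log w\le w$, then*
$$(w\log^Cw)^{-E_{2q-1}}\le\mathcal E_{\rm avg}(q,w)\le(w/\log^Cw)^{-E_{2q-1}}.$$

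*Both upper bounds are attained in supremum norm by non-adaptive heads. For every oracle, their outputs are continuous and have slope at least $g_{\min}/4$.*

Let $q_{\max}(\varepsilon,w)$ and $q_{\rm avg}(\varepsilon,w)$ be the least $q\ge1$ for which the corresponding error is at most $\varepsilon$.

**Corollary 1** (Optimal evaluation counts). *Let $g_{\min}>0$. For small $\varepsilon$, a sufficiently large constant $C$, and $C\log(1/\varepsilon)\le w\le1/\varepsilon$,*

$$q_{\max}(\varepsilon,w)=2\log_s\frac{\log(1/\varepsilon)}{\log w}+O(1),\qquad q_{\rm avg}(\varepsilon,w)=\log_s\frac{\log(1/\varepsilon)}{\log w}+O(1).$$

The factor of two arises where neighboring local corrections meet. Levels near such a boundary must read both corrections, and some levels are near a boundary at every scale.

**Theorem 2** (Vanishing derivative). *Let $g_{\min}=0$. For sufficiently large $w$ and $1\le q\le\sqrt w$,*

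$$(Cq^Cw)^{-sq}\le\mathcal E_{\rm avg}(q,w)\le\mathcal E_{\max}(q,w)\le\Big(\frac{Cq\log w}{w}\Big)^{sq}.$$

*For small $\varepsilon$ and $\log^2(1/\varepsilon)\le w\le1/\varepsilon$, both evaluation counts are $\Theta(\log(1/\varepsilon)/\log w)$.*

The optimal heads in Theorem 1 use codebooks. The next result needs only an ordinary network that approximates the target.

**Theorem 3** (Scalar networks). *Let $g_{\min}>0$. For suitable $b_1$ and $\Lambda$, the head in Eq. (2) reads $O(\log\log(1/b))$ values of $f$. For every $f$, its output is continuous and piecewise polynomial, with slope at least $g_{\min}/4$. If $h\in\mathcal Q$ and $\|f-h\|_\infty\le b^s$, then*

$$\|\Psi_f-h\|_\infty\le Cb^s,\qquad\|\Psi_f'-h'\|_\infty\le Cb^{s-1}.$$

*Suppose that $h^*$ has $s$-Hölder norm at most $C_H$ on $[0,1]^{p+1}$ and $g_{\min}\le\partial_\tau h^*\le g_{\max}$. For large $N$ and a suitable $b\asymp N^{-1/(p+1)}$, there is a ReLU network $f$ with depth $O(\log N)$ and $O(N\log N)$ non-zero parameters such that*

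$$\sup_{x,\tau}|\Psi_{f(x,\cdot)}(\tau)-h^*(x,\tau)|\le CN^{-s/(p+1)},$$

*at a cost of $O(\log\log N)$ evaluations per quantile.*

The hypothesis on $f$ tolerates rounding to $O(\log(1/b))$ bits. By Corollary 1, the cost of Eq. (2) is thus optimal up to a constant factor among heads with polylogarithmic precision. No change of quadrature rule can achieve this.

**Proposition 1** (Linear quadrature). *Fix arbitrary weight functions $\alpha_i(\tau)$ and node functions $t_i(\tau)\in[0,1]$. Suppose that*
$$\tau\mapsto\beta+\sum_{i=1}^K\alpha_i(\tau)f_D(t_i(\tau))$$
*is non-decreasing for every continuous $f_D>0$. Then some $h\in\mathcal Q$ is at supremum distance at least $cK^{-s}$ from this function for every choice of $\beta$ and $f_D$.*

## 4 CONCLUSION

Under CMQNet's smoothness and slope assumptions, a deterministic black-box head with polylogarithmic precision needs a doubly logarithmic number of evaluations per quantile, and that many suffice. The worst level costs asymptotically twice the average, and allowing the derivative to vanish raises the cost to nearly logarithmic.

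Our cost is measured per requested level. CMQNet can share its $K$ evaluations among all levels at one covariate, so the saving matters when few levels are requested relative to $K$. The lower bounds do not cover heads that exploit weight signs or other internal constraints. We report no experiments, and how easily Eq. (2) can be trained remains open.

## 5 APPENDIX A: THEORETICAL ANALYSIS

### 5.1 Setup and Notation

Set $\kappa=\min\{1,g_{\max}-g_{\min},C_H-g_{\min}\}>0$. Write $\lfloor x\rfloor_2$ for the largest integer power of two not exceeding $x$. For $0<x\le1/2$, write $\langle x\rangle=1/\lfloor1/x\rfloor\in[x,2x]$. Derivatives of piecewise polynomials are taken away from their knots.

Extend the recursion for $E_k$ by $E_{-1}=0$ and $E_0=1$. Since $s\ge2$, induction gives

$$E_k\ge E_{k-1}+1,\qquad s^{k/2}\le E_k\le Cs^{k/2}\qquad(k\ge0). \tag{3}$$

In particular, the hypotheses of Theorem 1 imply $q=O(\log w)$.

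For $1/b\ge2$ an integer, let $h^{[b]}=Q_b(b^s\lfloor h/b^s\rfloor)$ be the interpolant of the rounded values of $h$.

**Lemma 1** (Interpolation and counting). *There are constants $C_1,C_2\ge1$ with the following properties.*

*(i) For every bounded $u$, $\|Q_bu\|_\infty\le C_1\|u\|_\infty$ and $\|(Q_bu)'\|_\infty\le C_1\|u\|_\infty/b$.*

*(ii) If $h\in\mathcal Q$ and $\|u-h\|_\infty\le b^s$, then $\|Q_bu-h\|_\infty\le C_1b^s$ and $\|(Q_bu)'-h'\|_\infty\le C_1b^{s-1}$.*

*(iii) For an interval $J$, the set $\{h^{[b]}|_J:h\in\mathcal Q\}$ has at most $2^{C_2(|J|/b+\log(1/b))}$ elements.*

*Proof.* The Lagrange basis on each cell is a rescaled fixed basis, which gives (i) cell by cell. On a cell, the degree-$m$ Taylor polynomial $P$ of $h$ satisfies $|h-P|\le C_Hb^s$ and $|h'-P'|\le C_Hb^{s-1}$. Since $Q_bP=P$, applying (i) to $u-P$ gives (ii), after enlarging $C_1$.

The restriction in (iii) is determined by at most $m(|J|/b+2)+1$ consecutive nodal values, all bounded multiples of $b^s$. Each of the first $m+1$ has $O(b^{-s})$ possibilities. Differences of order $m+1$ along the nodes are $O(b^s)$ for $h$, and hence also for its rounded values. Each later value therefore has $O(1)$ possibilities given its predecessors. □

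### 5.2 Structural Properties

**Lemma 2** (Splicing). *Let $\Phi$ be non-crossing, $\tau\le\tau'$, and $\Phi_f(\tau)>\Phi_{f'}(\tau')$. Then the two runs read a common address at which $f$ and $f'$ differ.*

*Proof.* Otherwise, a single oracle agrees with $f$ on the first run and with $f'$ on the second. It reproduces both outputs, contradicting monotonicity. □

**Remark 1.** The lower bounds use the non-crossing property only through Lemma 2. For a head making at most $q$ evaluations, it thus suffices that the head never crosses on a network family able to interpolate arbitrary outputs at any $2q$ inputs. One-hidden-layer ReLU networks with $O(q)$ units and unrestricted weights form such a family.

The hard targets are sums of random staircases. Fix a smooth non-decreasing $\sigma$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Given powers of two $b\le1$ and $\eta\le1/2$, and an integer $r\ge1$, set

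$$a=\frac{c_0(\eta b)^s}{r},\qquad S(\tau)=a\sum_{i=1}^{1/b}(1+\omega_i-\omega_{i-1})\,\sigma\Big(\frac{\tau-(i-1)b}{\eta b}\Big). \tag{4}$$

Here $\omega_0=0$, and the other $\omega_i$ are independent and uniform on $[0,1]$. On the $i$-th *plateau* $[(i-1+\eta)b,ib]$, the staircase equals $a(i+\omega_i)$. Its plateau heights are therefore independent.

**Lemma 3** (Hard targets). *For a sufficiently small constant $c_0\le1$, the sum of any $r$ such staircases, at any scales, takes values in $[0,\kappa/8]$. For $|y_*|\le\kappa/4$,*

$$h(\tau)=y_*+g_{\min}(\tau-\tfrac12)+\sum_tS_t(\tau) \tag{5}$$

*belongs to $\mathcal Q$.*

*Proof.* Each $S$ is non-negative, non-decreasing and at most $2a/b$. Its transitions are disjoint, so $\|S^{(i)}\|_\infty\le Ca(\eta b)^{-i}$ for $1\le i\le m+1$. The bounds for $i=m$ and $i=m+1$ control the Hölder seminorm at distances above and below $\eta b$, respectively. Hence $\|S\|_s\le Ca(\eta b)^{-s}\le\kappa/(8r)$. The claims follow by summing. □

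*Proof of Proposition 1.* Let $\mu_\tau$ be the signed measure placing mass $\alpha_i(\tau)$ at $t_i(\tau)$ for each $i$. Monotonicity for all continuous positive integrands gives $\mu_0\le\mu_\tau\le\mu_1$ as measures. Every $\mu_\tau$ is thus supported on the at most $2K$ atoms of $\mu_0$ and $\mu_1$. All outputs, together with $h_0(\tau)=(g_{\min}+\kappa/2)(\tau-1/2)$, lie in a linear space $\mathcal V$ of dimension at most $2K+2$.

Take $2K+3$ disjoint smooth bumps with centers $\xi_i$ and height $cK^{-s}$, such that every signed sum has Hölder norm at most $\kappa/2$. By dimension, there are $\lambda_i$ with $\sum_i|\lambda_i|=1$ and $\sum_i\lambda_iv(\xi_i)=0$ for all $v\in\mathcal V$. Add the bumps to $h_0$ with the signs of the $\lambda_i$. The result $h$ lies in $\mathcal Q$, and $\sum_i\lambda_i(h-v)(\xi_i)=cK^{-s}$ for all $v\in\mathcal V$. □

### 5.3 Approximation Theory

*Proof of Theorem 3.* Take $\Lambda=C_1+1$, and choose $n_1\ge2$ with $4C_1\Lambda\sqrt{b_1}\le g_{\min}/4$. The grids are nested, so Eq. (2) reads the $m/b_1+1$ coarsest nodes and at most $m+1$ nodes at each later scale. There are $T=O(\log n)$ scales.

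Since $b_t\ge b_{t-1}^{3/2}$, Lemma 1(i) bounds the derivative of the $t$-th correction by

$$C_1\Lambda b_{t-1}^s/b_t\le C_1\Lambda\sqrt{b_{t-1}}.$$

These bounds sum to at most $4C_1\Lambda\sqrt{b_1}$. Thus $\Psi_f'\ge g_{\min}/4$ for every $f$.

Suppose that $\|f-h\|_\infty\le b^s$. Lemma 1(ii) gives $(Q_{b_1}f)'\ge g_{\min}/2$ and $|f-Q_{b_{t-1}}f|\le\Lambda b_{t-1}^s$, so neither the maximum nor the clipping changes its argument. Since $Q_{b_t}Q_{b_{t-1}}=Q_{b_{t-1}}$ and $1/2$ is a node, Eq. (2) telescopes to $Q_bf$. Lemma 1(ii) gives both error bounds.

For the last claim we use Theorem 5 of Schmidt-Hieber (2020) in the following form. For large $N$, every function in a fixed $s$-Hölder ball on $[0,1]^{p+1}$ is within $C'N^{-s/(p+1)}$, in supremum norm, of a ReLU network with depth $O(\log N)$ and $O(N\log N)$ non-zero parameters. Choose the smallest dyadic $b$ with $b^s\ge C'N^{-s/(p+1)}$, and apply the first part at each $x$. □

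*Proof of the upper bounds in Theorem 1.* We build a head with $k=O(\log w)$ stages, in two versions. The odd version has maximal cost $2k-1$, average cost at most $k+1/2$, and exponent $E=E_{2k-1}$. The even version has maximal cost $2k$ and exponent $E=E_{2k}$. We assume $CE\log w\le w$. Whenever a word names a member of a list, we pad the list by repetition so that every word names a member.

**First stage.** In the odd version, take $b_1=\langle4C_2/w\rangle$. By Lemma 1(iii), one word can name any function $h^{[b_1]}$ with $h\in\mathcal Q$. Let $H$ be the named function.

In the even version, take $R=\lfloor w/(C_3\log w)\rfloor$ and $b_1=\langle4C_2/w\rangle/R$. Each nodal value has $O(w^{2s})$ possibilities. For large $C_3$, one word can therefore name any vector $(h^{[b_1]}(i/R))_{i=0}^R$ with $h\in\mathcal Q$. Each of the $R$ cells has a further word, naming a restriction of some $h^{[b_1]}$ to that cell with the prescribed endpoint values. This list is non-empty and fits in a word by Lemma 1(iii). Let $H$ be the concatenation of the named pieces.

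In either version, for every oracle, $H$ is continuous and $H'\ge g_{\min}-C_1b_1^{s-1}\ge g_{\min}/2$.

**Later stages.** For $t=2,\dots,k$ and a large constant $C_4\ge1$, set

$$\ell_t=\langle C_4k^2b_{t-1}^s\rangle,\qquad b_t=\langle8C_2\ell_t/w\rangle.$$

For large $w$, these are well defined and $b_t\le b_{t-1}$. With $\lambda=C'\log^2w/w$, we have $b_{t-1}^s/w\le b_t\le\lambda b_{t-1}^s$. Also $b_1\in[w^{-1},\lambda]$ in the odd version and $b_1\in[w^{-2},\lambda^2]$ in the even version. The recursion for the exponents gives

$$w^{-E}\le b_k^s\le\lambda^E. \tag{6}$$

Divide $[0,1]$ into cells of length $\ell_t$, numbered from $0$, and define a partition of unity $\chi_{t,j}$. On the first $1/(2k)$ fraction of cell $j\ge1$, the weight passes linearly from index $j-1$ to index $j$. Elsewhere in cell $j$, including all of cell $0$, $\chi_{t,j}=1$. Each $\chi_{t,j}$ is supported on an interval $J_{t,j}$ of length at most $2\ell_t$, and $\sum_j|\chi_{t,j}'|\le4k/\ell_t$.

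The word at address $(t,j)$ names a function

$$v_{t,j}\in\big\{(h^{[b_t]}-h^{[b_{t-1}]})|_{J_{t,j}}:h\in\mathcal Q\big\}.$$

By Lemma 1(iii) and Eq. (6), the logarithm of the size of this list is at most $w/2+2C_2E\log w\le w$. The head returns

$$\Phi_f=H+\sum_{t=2}^k\sum_j\chi_{t,j}v_{t,j}.$$

**Verification.** For every oracle, Lemma 1(ii) gives $|v_{t,j}|\le2C_1b_{t-1}^s$ and $|v_{t,j}'|\le2C_1b_{t-1}^{s-1}$. Stage $t$ therefore changes the slope by at most

$$2C_1b_1+\frac{8C_1}{C_4k}\le\frac{g_{\min}}{4k},$$

provided that $C_4$ and $w$ are large. Thus $\Phi_f$ is continuous and $\Phi_f'\ge g_{\min}/4$.

If all words come from the same $h$, the sum telescopes to $h^{[b_k]}$. Its error is at most $C_1b_k^s\le(C_1\lambda)^E$. Each later stage reads one word, except on a set of levels of measure at most $1/(2k)$, where it reads two. This gives the stated costs. □

*Proof of the upper bound in Theorem 2.* We use an $R$-ary version of the dyadic tree. Let $R=\lfloor w/(C_3q\log w)\rfloor\ge2$, $b=R^{-q}$ and $u=b^s\lfloor h/b^s\rfloor$. One value of $u$ takes $O(q\log w)$ bits, so for large $C_3$ a word holds $mR+1$ values.

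Give one word to each cell of length $R^{-t}$, for $t=0,\dots,q-1$. The head descends through the cells containing $\tau$ and maintains an allowed range, initially $\mathbb R$. At depth $t<q-1$, it reads $R+1$ values for the subdivision points, sorts them, and clips them into the current range. The two values bordering the child that contains $\tau$ define the next range. At depth $q-1$, it reads the nodal values for $Q_b$, interpolates, takes the running maximum within the cell, and clips into the range.

The ranges of children are ordered inside the range of their parent, so the output is always non-decreasing. If the words hold the values of $u$, each final range is bounded by the values of $u$ at the ends of its cell. A running maximum does not increase supremum distance to a non-decreasing function. The error is therefore at most $(C_1+1)b^s$. □

### 5.4 Lower Bound for the Average Cost

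**Proposition 2.** *For all $q,w\ge1$, we have $\mathcal E_{\rm avg}(q,w)\ge(Cq^Cw)^{-E}$, where $E=E_{2q-1}$ if $g_{\min}>0$ and $E=sq$ if $g_{\min}=0$.*

*Proof.* We associate with the head $q+1$ families of thin corridors. Leaving a corridor forces a new read, and a random target lies mostly outside all of them.

**Scales.** Let $\eta=\lfloor1/(64q^2)\rfloor_2$, $r=q+1$ and $b_0=\eta^3$. For $t=0,\dots,q$, let $a_t$ be the amplitude in Eq. (4) at scale $b_t$, and set

$$\delta_t=\begin{cases}\lfloor\eta a_t/(1+g_{\max})\rfloor_2,&g_{\min}>0,\\ \eta b_t,&g_{\min}=0,\end{cases}\qquad b_{t+1}=\lfloor\eta^3\delta_t/w\rfloor_2.$$

Then $b_{t+1}\le\eta^4b_t$ and $\delta_{t+1}\le\delta_t/2$. Draw $h$ from Eq. (5), with $y_*=0$ and independent staircases $S_0,\dots,S_q$.

**Corridors.** Fix a non-crossing head. Call an oracle *cheap* if its average cost is at most $q+1/2$. We may assume that cheap oracles exist. We construct successively finer partitions $\mathcal P_t$ of them, beginning with the trivial partition $\mathcal P_0$.

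For each class $\mathcal C\in\mathcal P_t$, choose a representative $f_{\mathcal C}$. In each half-open cell of width $\delta_t$, choose a level $\tau_j$ at which its cost is smallest. Let $D_{\mathcal C}$ be the set of addresses read by these runs, so that $|D_{\mathcal C}|\le(q+1)/\delta_t$. Splitting each $\mathcal C$ according to the values on $D_{\mathcal C}$ defines $\mathcal P_{t+1}$. Consequently,

$$\ln|\mathcal P_{t+1}|\le2w(q+1)/\delta_t\le\eta^2/b_{t+1}. \tag{7}$$

The values $y_j=\Phi_{f_{\mathcal C}}(\tau_j)$ are non-decreasing. Define the corridor $\Gamma_{\mathcal C}(\tau)=[y_j,y_{j+1}]$ for $\tau_j\le\tau<\tau_{j+1}$, using $-\infty$ and $+\infty$ for the missing values at the two ends. For all but finitely many $y$, the set $\{\tau:y\in\Gamma_{\mathcal C}(\tau)\}$ has measure at most $2\delta_t$.

Suppose that $f\in\mathcal C$ and $\Phi_f(\tau)\notin\Gamma_{\mathcal C}(\tau)$. By Lemma 2, this run reads an address of $D_{\mathcal C}$ at which $f\ne f_{\mathcal C}$. The two oracles agree on the address sets of all earlier classes containing $\mathcal C$, so this address belongs to none of them. Writing $\mathcal C_t(f)$ for the class of $f$ in $\mathcal P_t$, we obtain

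$$c_f(\tau)\ge\sum_{t=0}^q\mathbb I\{\Phi_f(\tau)\notin\Gamma_{\mathcal C_t(f)}(\tau)\}. \tag{8}$$

The corridors do not depend on $h$.

**The target avoids the corridors.** Fix $t$ and $\mathcal C\in\mathcal P_t$, and condition on all staircases except $S_t$. Call a plateau of $S_t$ *clean* if it lies inside a plateau of every earlier staircase. The scales are nested powers of two, so clean plateaus cover all but a set of measure $(q+1)\eta$.

On the $i$-th plateau, $h=\tilde h+a_t\omega_i$ with $\tilde h$ fixed. Let $O$ be the oscillation of $\tilde h$ there. Always $O\le g_{\max}b_t$. If $g_{\min}=0$ and the plateau is clean, only later staircases contribute, and

$$O\le\sum_{t'>t}2a_{t'}b_t/b_{t'}=2a_t\sum_{t'>t}(b_{t'}/b_t)^{s-1}\le a_t.$$

For a clean plateau, let $X_i$ be $b_t^{-1}$ times the measure of its levels at which $h(\tau)$ is within $\eta a_t$ of $\Gamma_{\mathcal C}(\tau)$. Set $X_i=0$ on the other plateaus. The possible graphs over one plateau lie in a horizontal band of height $O+a_t$. The corridor has area at most $2\delta_t(O+a_t)$ in this band. Integrating over $\omega_i$ gives, in both cases,

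$$\mathbb EX_i\le2\eta+\frac{2\delta_t(O+a_t)}{a_tb_t}\le6\eta.$$

The $X_i$ are conditionally independent and lie in $[0,1]$. By Hoeffding's inequality, $b_t\sum_iX_i>7\eta$ with probability at most $\exp(-2\eta^2/b_t)$. By Eq. (7), the union of these events over all $t$ and $\mathcal C$ has probability at most $(q+1)e^{-1/\eta}<1$. Fix $h$ outside this union.

**Conclusion.** Suppose that a cheap $f$ satisfies $\|\Phi_f-h\|_{L^1}\le\eta^2a_q$. Then $|\Phi_f-h|\le\eta a_q$ outside a set of measure $\eta$. Each indicator in Eq. (8) thus equals one outside a set of measure $(q+9)\eta$. Hence

$$\int_0^1c_f\ge(q+1)\big(1-(q+9)\eta\big)\ge q+1-\tfrac{20}{64}>q+\tfrac12,$$

a contradiction. This proves $\mathcal E_{\rm avg}(q,w)\ge\eta^2a_q$.

If $g_{\min}>0$, then $a_0\ge(c\eta^5)^s$ and $a_{t+1}\ge(c\eta^6a_t/w)^s$. It follows that $a_q\ge(c\eta^6a_0/w)^{s+\dots+s^q}$. If $g_{\min}=0$, then $b_q\ge\eta^3(\eta^4/(2w))^q$. In each case the claimed bound follows. □

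### 5.5 Lower Bound for the Worst Level

**Proposition 3.** *Let $V=Cq^5w$ for a sufficiently large constant $C$, and let $\varepsilon=V^{-E_q}$. If $\varepsilon\ge2^{-w}$, then $\mathcal E_{\max}(q,w)\ge\varepsilon$.*

*Proof.* Suppose that a non-crossing head approximates every target within $\varepsilon$ at maximal cost $q$. We find nested intervals on which more and more reads are forced. Each step either gains one read and shrinks the interval mildly, or gains two reads and shrinks it to roughly its $s$-th power.

**Scales.** Let $W$ be the least power of two with $W\ge16q^4w$. Fix a constant power of two $L_1\le1/2$ with $g_{\min}L_1\le\kappa/32$, and put $\delta_0=1$. For $k=1,\dots,q$, define

$$b_k=\frac{L_k}{W},\qquad a_k=\frac{c_0(b_k/2)^s}{q},\qquad\delta_k=\Big\lfloor\frac{a_k}{16(1+g_{\max})}\Big\rfloor_2,\qquad L_{k+1}=\min\{b_k/8,\delta_{k-1}\}.$$

For large $C$, we have $\delta_k\ge(L_k/(L_1V))^s$ and $b_k/8\ge L_k/V$. Induction using Eq. (3) gives

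$$L_k\ge L_1V^{-E_{k-2}},\qquad\delta_k\ge V^{-E_k}\ge\varepsilon\ge2^{-w}.$$

Also $\delta_k\le b_k/16$, and we may assume $\varepsilon\le\kappa/32$.

From now on, consider only runs of cost at most $q$ at levels in $G=2^{-w}\mathbb Z\cap[0,1)$. Intervals called dyadic are half-open, and all those used below meet $G$. Each decision tree branches at most $2^w$ ways, so these runs use a set $\mathcal A_0$ of at most $2^{qw+1}$ addresses. A *table* assigns words to at most $2q^3$ addresses in $\mathcal A_0$. There are at most $2^{8q^4w}$ tables.

Fix an oracle $f_0$ of maximal cost at most $q$. Set $y_*=\kappa/4$ if $\Phi_{f_0}(1/2)\le0$, and $y_*=-\kappa/4$ otherwise. Draw $h$ from Eq. (5) with $\eta=1/2$, $r=q$ and independent staircases at scales $b_1,\dots,b_q$.

**Light values.** Fix $k$ and a table $\rho$. Write

$$J_j=[j\delta_k,(j+1)\delta_k),\qquad h_j=h(j\delta_k),\qquad\Delta=(1+g_{\max})\delta_k\le a_k/16.$$

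A *$\rho$-run* is a run of an oracle extending $\rho$. Its *fresh* addresses are those it reads outside the domain of $\rho$.

Call $y\in\mathbb R$ *light at $j$, with witness $z\in\mathcal A_0$*, if the following holds. For every $Z\subseteq\mathcal A_0\setminus\{z\}$ with $|Z|\le q$, some $\rho$-run in $J_j$ has output within $\Delta$ of $y$ and has no fresh address in $Z$. Let $Y_j$ be the set of light values at $j$.

A witness $z$ for $y$ has the following property:

> (∗) Every $\rho$-run to the right of $J_j$ with output below $y-\Delta$ has $z$ as a fresh address. So does every $\rho$-run to the left of $J_j$ with output above $y+\Delta$.

Indeed, if such a run did not, we could take $Z$ to be its set of fresh addresses. We would obtain two $\rho$-runs whose outputs are in the wrong order and which share no fresh address. Their oracles agree on the domain of $\rho$, contradicting Lemma 2.

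Call $j$ *inner* if $J_{j-1},\dots,J_{j+2}$ lie in one plateau of $S_k$. For such $j$, set $A_j=\sup Y_{j-1}$ and $B_j=\inf Y_{j+2}$. Call $j$ *pinched* if both sets are non-empty and $A_j\le B_j+5\Delta$. These notions depend on the head, $k$ and $\rho$, but not on $h$.

**Choice of the target.** A dyadic interval $I$ of length $L_k$ contains $W$ plateaus of $S_k$, up to an endpoint. Call $(k,\rho,I)$ *bad* if each of these plateaus has a pinched index, and the first such index $j$ in each satisfies

$$h_j\in[A_j-7\Delta,\ A_j+\Delta]. \tag{9}$$

Conditionally on the other staircases, these $W$ values are independent and uniform on intervals of length $a_k\ge16\Delta$. A given triple is thus bad with probability at most $2^{-W}$. There are at most $q\,2^{8q^4w}\,2^w<2^W$ triples. Fix $h$ for which none is bad.

Let $f$ have maximal cost at most $q$ and satisfy $\|\Phi_f-h\|_\infty\le\varepsilon$. At every scale,

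$$0\le h_{j+1}-h_j\le\Delta,\qquad|\Phi_f(\tau)-h_j|\le\Delta\quad(\tau\in J_j). \tag{10}$$

**The invariant.** For $k\le q$, *state $k$* consists of a table $\rho$ agreeing with $f$, with at most $k(q+q^2)$ entries, and a dyadic interval $I$ of length $L_k$. We require every run of $f$ in $I$ to read at least $k$ addresses of $\rho$. For $k>q$, state $k$ means that some run of $f$ reads at least $k$ addresses, which is impossible. It suffices to establish state 1 and show that state $k\le q$ implies state $k+1$ or state $k+2$.

If $y_*>0$, then $\Phi_f>0\ge\Phi_{f_0}(1/2)$ on $[1/2-L_1,1/2)$. If $y_*<0$, then $\Phi_f<0<\Phi_{f_0}(1/2)$ on $[1/2,1/2+L_1)$. By Lemma 2, every run of $f$ in the relevant interval reads an address of the run of $f_0$ at $1/2$. Restricting $f$ to those at most $q$ addresses gives state 1.

Now assume state $k\le q$, with table $\rho$ and interval $I$.

**Case 1: $h_j\notin Y_j$ for some $J_j\subseteq I$.** By the definition of lightness and Eq. (10), each $z\in\mathcal A_0$ has a set $Z_z\not\ni z$, of size at most $q$, containing a fresh address of every run of $f$ in $J_j$. Fix any $z_0$. Each such run reads a fresh $z\in Z_{z_0}$ and a different fresh address in $Z_z$.

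Add to $\rho$ the values of $f$ on $Z_{z_0}\cup\bigcup_{z\in Z_{z_0}}Z_z$, a set of at most $q+q^2$ addresses. Every run of $f$ in $J_j$ now reads at least $k+2$ recorded addresses. If $k+2\le q$, then $L_{k+2}\le\delta_k$, so we can pass to a subinterval of the required length. State $k+2$ follows.

**Case 2: $h_j\in Y_j$ for every $J_j\subseteq I$.** Every pinched index in $I$ then satisfies

$$h_j-\Delta\le h_{j-1}\le A_j\le B_j+5\Delta\le h_{j+2}+5\Delta\le h_j+7\Delta,$$

which is Eq. (9). Since $(k,\rho,I)$ is not bad, some plateau in $I$ has no pinched index.

For each inner $j$ in this plateau, $A_j>B_j+5\Delta$. Hence $A_j>h_j+3\Delta$ or $B_j<h_j-2\Delta$. By Eq. (10), the outputs of $f$ on $J_j\cup J_{j+1}$ lie in $[h_j-\Delta,h_j+2\Delta]$. In the first case, apply (∗) to a light value at $j-1$ exceeding $h_j+3\Delta$. In the second, apply it to a light value at $j+2$ below $h_j-2\Delta$. Either way, there is a fresh address $z_j$ read by every run of $f$ in $J_j\cup J_{j+1}$.

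If $z_j\ne z_{j+1}$ for two consecutive inner indices, every run of $f$ in $J_{j+1}$ reads both. Recording their values gives state $k+2$, as in Case 1.

Otherwise, a single fresh address is read throughout the plateau, except possibly in its first and last cells. Since $\delta_k\le b_k/16$, this region contains a dyadic interval of length $b_k/8\ge L_{k+1}$. Recording that address gives state $k+1$.

Iteration reaches a state greater than $q$, a contradiction. □

### 5.6 Completion of the Proofs

In Theorem 1 we have $q=O(\log w)$, so powers of $q$ are absorbed into $\log^Cw$. In part (a), $\log V=O(\log w)$, and the hypothesis ensures $V^{-E_q}\ge2^{-w}$. Propositions 2 and 3 therefore give the lower bounds. Together with Section 5.3, this proves Theorem 1.

For Corollary 1, let $u=\log(1/\varepsilon)/\log w\ge1$. Write $E$ for $E_q$ or $E_{2q-1}$, as appropriate. For large $w$, Theorem 1 places the error between $w^{-2E}$ and $w^{-E/2}$. The least $q$ with $E\ge2u$ has $E=O(u)$, by Eq. (3). Since $w\ge C\log(1/\varepsilon)$, Theorem 1 applies to this $q$ and to all smaller ones. This $q$ achieves error $\varepsilon$, while no $q$ with $E<u/2$ does. The formulas follow from $E_q\asymp s^{q/2}$ and $E_{2q-1}\asymp s^q$.

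Finally, Proposition 2 and Section 5.3 give the outer inequalities in Theorem 2. The middle one follows from the definitions. For $q\le\sqrt w$ and large $w$, both errors lie between $w^{-Cq}$ and $w^{-sq/3}$. If $w\ge\log^2(1/\varepsilon)$ and $\varepsilon$ is small, then $\lceil3u/s\rceil\le\sqrt w$. Both evaluation counts are therefore of order $u$. □
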